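\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\renewcommand{\baselinestretch}{1.15}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\bP}{\bar{\Phi}}

\begin{document}

\title{On Weighting the BH Method for Two-Sided Tests of Normal Means Without Knowing the Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted Benjamini--Hochberg (BH) method of Sarkar (2023) controls the false discovery rate (FDR) of $d$ correlated two-sided $z$-tests by means of the weights $1-R_i^2$, where $R_i$ is a multiple correlation. We ask the following question: Must the weights be related to the correlations at all? We prove that, with enough hypotheses, they need not be. For every constant $w<1$ there is a number $n$, depending on $w$ alone, such that the method with all weights equal to $w$ has $\FDR\le\alpha\max(d_0,n)/d$, where $d_0$ is the number of true nulls. This is a finite-sample inequality, valid for every level $\alpha$, mean vector and correlation matrix. It is false for $w=1$, which is the BH method itself, and we show that $n$ must grow at least like $\exp\{c/(1-w)^2\}$ as $w\uparrow1$. For $w\le1/16$ and $\alpha\le0.3$, we prove that $\FDR\le\alpha d_0/d$ with no condition on the number of hypotheses.
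\end{abstract}

\section{Introduction}

The method of Benjamini and Hochberg (1995) was long expected to control the FDR of two-sided $z$-tests under any correlation matrix. Sarkar (2023) proved this for a weighted version. He divides the $i$th squared statistic by $w_i=1-R_i^2$, where $R_i$ is its multiple correlation with the other statistics, and applies a recalibrated BH method. Some modification is now known to be necessary. Dobriban (2026) disproved the conjecture for the unweighted method, and Lei (2026) showed that it fails at every level, by a factor that is unbounded as $\alpha\downarrow0$.

The weight $1-R_i^2$ is the conditional variance of one statistic given the rest, and later versions of the method also rest on this conditional distribution. Sarkar and Zhang (2025) allow a common weight below the smallest eigenvalue of the correlation matrix. Ghosh and Sarkar (2025) allow any common weight, but where it exceeds $1-R_i^2$ they lower the critical constants by an amount computed from the $R_i$'s. Ghosh and Sarkar (2026) replace $1-R_i^2$ by a lower confidence bound from an independent Wishart matrix. One is led to think of a weight larger than $1-R_i^2$ as a misspecification that has to be paid for.

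This paper examines what happens when nothing is paid. We give all the statistics the same weight $w$, keep Sarkar's calibration, and let the correlation matrix be arbitrary, possibly singular. In terms of the ordinary $p$-values, this is a stepup test whose first critical constant is the Bonferroni level $\alpha/d$ and whose $r$th is at least $\alpha r^w/d$. We prove that it controls the FDR for \emph{every} $w<1$, once $d$ exceeds a number that depends only on $w$. Thus, in high dimension, the disproved conjecture becomes true, at all levels at once, when the BH constants $\alpha r/d$ are replaced by $\alpha r^{0.99}/d$. The required dimension is enormous, and we show that for $w$ near $1$ it has to be. For small $w$ there is no such requirement.

The correlation-free guarantees that we know of involve a loss in level or apply only to the global null. Benjamini and Yekutieli (2001) lose the factor $\sum_{r\le d}1/r$. Wei (2026), the closest work for normal statistics, bounds the FDR of the level $\alpha$ BH method by $e\alpha\{1+\log(1/(e\alpha))\}$ for $\alpha<1/e$. Wei also shows that, under the global null, a crossing among the first $k$ BH constants has probability at most $\alpha\{1+C(\alpha\log 2k)^{1/3}\}$. Zhang (2026) proves the exact Simes inequality under the global null for all correlation matrices, at levels below a cutoff that depends on $d$. Our inequality has the exact constant, allows arbitrary means, and is uniform in $\alpha$. Its price is that the critical constants grow more slowly than linearly.

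Section 2 describes the method and recalls an FDR formula. The main results are stated and proved in Section 3. Section 4 treats some special cases, and Section 5 says what remains open.

\section{Preliminaries}

Let $\boldsymbol Z\sim N_d(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is a positive semidefinite correlation matrix. We test $H_i:\mu_i=0$ against $\mu_i\ne0$ using $P_i=2\bP(|Z_i|)$, where $\bP=1-\Phi$ and $\Phi$ is the standard normal cdf, with density $\phi$. Let $I_0$ be the set of true nulls and $d_0=|I_0|$. We use standard properties of the hazard rate $h=\phi/\bP$: it is increasing, $h(x)/x$ decreases to $1$ on $(0,\infty)$, and $h(1)<1.53$.

The stepup test with critical constants $0<\beta_1\le\cdots\le\beta_d<1$ finds the largest $r$ with $P_{(r)}\le\beta_r$ and rejects the hypotheses with the $r$ smallest $p$-values. It rejects nothing if there is no such $r$. Put $\beta_r=\beta_d$ for $r>d$, and $t_r=\bP^{-1}(\beta_r/2)>0$. For a given $i\in I_0$, let
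\[
N_s=\#\{j\ne i:|Z_j|\ge t_s\},\qquad Q_i=\max\{s\ge1:N_s\ge s-1\}.
\]
Thus $Q_i$ is the number of rejections when $P_i$ is set to $0$. The following formula is standard; see Sarkar (2002) or Sarkar (2023, Lemma 1).

\begin{lemma}
$\FDR=\sum_{i\in I_0}\Gamma_i$, where $\Gamma_i=\E\{\ind(P_i\le\beta_{Q_i})/Q_i\}$.
\end{lemma}

Our results on FDR control require only the following of the critical constants.

\begin{assumption}
For some $\alpha,\gamma\in(0,1)$, $\beta_1=\alpha/d$ and $\beta_s\le(s/r)^\gamma\beta_r$ whenever $r\le s$.
\end{assumption}

One example is $\beta_r=\alpha r^\gamma/d$. Another is the \emph{weighted BH method with common weight} $w$. This is the stepup test applied to the $2\bP(|Z_i|/\sqrt w)$ with constants $r\alpha_1$, where $\alpha_1$ solves Sarkar's calibration equation
\[
d\,g_w(\alpha_1)=\alpha,\qquad g_w(u)=2\bP\big(\sqrt w\,\bP^{-1}(u/2)\big).
\]
Equivalently, it is the stepup test applied to the $P_i$'s with $\beta_r=g_w(r\alpha_1)$.

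\begin{lemma}
For $0<w<1$, these constants satisfy $\beta_r\ge\alpha r^w/d$ and Assumption 1 with $\gamma=\sqrt w$. If $w\le1/16$ and $\alpha\le0.3$, they satisfy it with $\gamma=1/10$. For fixed $w\le1$ and $r\le d$, $\beta_r/\beta_1\to r^w$ as $\alpha\downarrow0$.
\end{lemma}

{\it Proof.} With $y=\bP^{-1}(u/2)$ and $t=\sqrt w\,y$,
\[
\frac{d\log g_w(u)}{d\log u}=\sqrt w\,\frac{h(t)}{h(y)}=w\,\frac{h(t)/t}{h(y)/y}.
\]
This lies in $[w,\sqrt w]$ and tends to $w$ as $u\downarrow0$. If $\alpha\le0.3$, then $\beta_d\le0.3$, so $t\ge1$ for $u\le d\alpha_1$, and the derivative is at most $1.53w$ there. The claims follow by integration.

\begin{remark}\rm
Writing $1/Q_i=\sum_{s\ge Q_i}1/\{s(s+1)\}$, we see that Assumption 1 gives
\begin{equation}\label{free}
\Gamma_i\le\sum_{s\ge1}\frac{\beta_s}{s(s+1)}\le\beta_1\int_1^\infty x^{\gamma-2}dx=\frac{\beta_1}{1-\gamma}
\end{equation}
under any dependence. Normality is needed to reach the exact level. For arbitrarily dependent uniform $p$-values, the FDR can be as large as $\alpha+d\sum_{r=2}^d(\beta_r-\beta_{r-1})/r$, provided this is at most $1$ (Lehmann and Romano, 2005, Lemma 3.1).
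\end{remark}

\section{Main Results}

Theorem 1 covers every weight below one, Theorem 2 removes the condition on the number of hypotheses for small weights, and Theorem 3 shows that some such condition is needed for large weights.

\subsection{Any weight below one}

\begin{theorem}
For each $\gamma\in(0,1)$ there is a number $n(\gamma)$ such that, under Assumption 1,
\begin{equation}\label{main}
\FDR\le\frac{\alpha}{d}\max\{d_0,n(\gamma)\}\qquad\text{for all }d,\ \alpha,\ \boldsymbol\mu\text{ and }\boldsymbol\Sigma.
\end{equation}
In particular, the weighted BH method with common weight $w<1$ controls the FDR at $\alpha$ if $d\ge n(\sqrt w)$, and at $\alpha d_0/d$ if $d_0\ge n(\sqrt w)$. One can take
$\log\log n(\gamma)\le\frac{C}{1-\gamma}\log\frac{2}{1-\gamma}$, with $C$ an absolute constant.
\end{theorem}

For $i\in I_0$, write $\Pb_{i,r}=\Pb(\,\cdot\mid P_i\le\beta_r)$, with expectation $\E_{i,r}$, and put
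\[
\ell_i=\Pb_{i,1}(Q_i\ge2),\qquad \kappa=1-2^{\gamma-1}\in[(1-\gamma)/2,\,1/2).
\]
The idea of the proof is as follows. Since $\beta_2/2\le(1-\kappa)\beta_1$, the term $\Gamma_i$ contains a saving of $\kappa\beta_1\ell_i$ relative to $\beta_1$. It also contains an excess, because $Q_i$ can fall as $|Z_i|$ grows. As $\ell_i$ may be arbitrarily small, a bound on the excess that merely tends to zero would not do. We bound it by a fraction of the saving. Three lemmas prepare for this.

The first extends the monotone tail ratio in Sarkar (2023, Lemma 3) to a maximum of normal variables. Splitting according to the maximizing index is a device from Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015).

\begin{lemma}\label{hazard}
Let $G,W_1,\ldots,W_k$ be jointly normal with unit variances, $\E W_l\ge0$ and $\mathrm{Cov}(G,W_l)\ge0$ for all $l$. For every $c$, the ratio $\Pb(G\ge c,\ \max_lW_l\ge t)/\bP(t)$ is nondecreasing in $t$.
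\end{lemma}

{\it Proof.} Let $\Omega_l$ be the event that $G\ge c$ and $l$ is the first index attaining the maximum. Condition on the residuals from regressing the other variables on $W_l$. The slope of $G$ is nonnegative and those of the other $W$'s are at most $1$. Hence $\Omega_l$ restricts $W_l$ to an upper half-line, with some endpoint $b\in[-\infty,\infty]$. The conditional probability of $\Omega_l\cap\{W_l\ge t\}$, divided by $\bP(t)$, is
\[
\min\left\{\frac{\bP(b-\E W_l)}{\bP(t)},\ \frac{\bP(t-\E W_l)}{\bP(t)}\right\}.
\]
Both ratios are nondecreasing, the second because $h$ is increasing. Take expectations and sum over $l$.

\medskip
To apply this, fix $i\in I_0$ and, as in Fithian and Lei (2022), write
\[
Z_j=\mu_j+\xi_j+\rho_jZ_i,\qquad j\ne i,
\]
where $\rho_j=\Sigma_{ij}$ and $\boldsymbol\xi$ is a centered normal vector independent of $Z_i$. Define
\[
Y_j=|\mu_j|+|\xi_j|+|\rho_j||Z_i|,\qquad M_s=\#\{j\ne i:Y_j\ge t_s\}.
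\]
We have $N_s\le M_s$, and $M_s$ is nondecreasing in $|Z_i|$ for fixed $\boldsymbol\xi$. Therefore
\begin{equation}\label{dom}
\Pb(N_s\ge k\mid a<P_i\le b)\le\Pb_{i,1}(M_s\ge k)\qquad\text{if }0\le a<b\le1\text{ and }b\ge\beta_1.
\end{equation}

The next lemma bounds these counts, at all ranks, in terms of $\ell_i$. Here and later we pass from counts to maxima by taking a random subset of the indices. This is the sampling method of Clarkson and Shor (1989), which Kozbur (2021) used for normal order statistics.

\begin{lemma}\label{counts}
Under Assumption 1,

(a) $\Pb_{i,1}(M_s\ge1)\le4(s/2)^\gamma\ell_i\le2s\ell_i$ for $s\ge2$;

(b) $m_r:=\E_{i,1}\{\min(M_r/r,4)\}\le64\ell_i/\kappa^2$ for $r=1,2,4,8,\ldots$.
\end{lemma}

{\it Proof.} The four pairs $(\pm\boldsymbol\xi,\pm Z_i)$ have the same distribution under $\Pb_{i,1}$, and $Y_j$ is the largest of the four corresponding values of $|Z_j|$. So $M_s$ is at most the sum of the four values of $N_s$. Since $N_s\ge s-1$ implies $Q_i\ge s$, we get
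\begin{equation}\label{four}
\Pb_{i,1}(M_2\ge1)\le4\ell_i,\qquad \Pb_{i,1}(M_s\ge4s)\le4\ell_i\quad(s\ge1),
\end{equation}
where the case $s=1$ uses $M_1\le M_2$.

Let $S$ be a set of indices other than $i$. Apply Lemma \ref{hazard} with $G=Z_i$, $c=t_1$ and the variables $|\mu_j|\pm\xi_j+|\rho_j|Z_i$, $j\in S$. By the symmetry of $Z_i$, this gives
\begin{equation}\label{ratio}
\Pb_{i,1}\Big(\max_{j\in S}Y_j\ge t_r\Big)\le\frac{\beta_r}{\beta_s}\,\Pb_{i,1}\Big(\max_{j\in S}Y_j\ge t_s\Big),\qquad s\le r.
\end{equation}
Part (a) follows from (\ref{four}) and (\ref{ratio}) with $S=\{j:j\ne i\}$.

For (b), let $r=2s$ and put each $j\ne i$ in $S$ independently with probability $p=\kappa/(4r)$. Averaging (\ref{ratio}) over $S$ gives $\E_{i,1}f(M_r)\le2(1-\kappa)\E_{i,1}f(M_s)$, where $f(k)=1-(1-p)^k$. By the Bonferroni inequalities and the monotonicity of $f$,
\[
(1-\kappa/2)\,p\min(k,4r)\le f(k)\le p\min(k,4s)+\ind(k\ge4s).
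\]
With (\ref{four}), these yield $(1-\kappa/2)m_{2s}\le(1-\kappa)(m_s+32\ell_i/\kappa)$, and so
\[
m_{2s}\le(1-\kappa/2)m_s+32\ell_i/\kappa.
\]
Since $m_1\le16\ell_i$, part (b) follows by induction.

\medskip
The last lemma concerns the point at which a line with normal offset enters a convex set. It says that this point can concentrate near $z$ only if the set is nearly as rare as the tail beyond $z$. Wei (2026) uses sections of symmetric convex sets for a related purpose. False nulls destroy the symmetry, and we use instead the inequality of Ehrhard (1983): for a standard normal measure $\nu$, convex sets $A,B$ of positive measure and $0<\lambda<1$,
\[
\Phi^{-1}\{\nu(\lambda A+(1-\lambda)B)\}\ge\lambda\Phi^{-1}\{\nu(A)\}+(1-\lambda)\Phi^{-1}\{\nu(B)\}.
\]

\begin{lemma}\label{entry}
Let $T$ be the maximum of finitely many affine functions of a normal vector, and let $G\sim N(0,1)$ be independent of $T$. Let $z>0$ and $0<\delta\le1/2$. If $\Pb(z\le T<z+1/z)>\delta\,\Pb(T\ge0)$, then
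\[
\Pb(T<G)\le e^{2/\delta^2}\bP(z).
\]
\end{lemma}

{\it Proof.} Put $F(y)=\Pb(T<y)$, $z'=z+1/z$ and $p=1-F(0)$. The hypothesis implies $p>0$. The conclusion is immediate if $F(z)=0$. It is also immediate if $z^2\le2/\delta$: since $\bP(x)\ge e^{-x^2}$ for $x\ge2$, its right-hand side is then at least $1$.

Assume therefore that $F(z)>0$ and $z^2>2/\delta$. Then $T$ is not constant, so $F<1$ everywhere. By Ehrhard's inequality, $\psi=\Phi^{-1}(F)$ is concave on $\{F>0\}$, and hence so is $\log F$. From $\log F(z')-\log F(z)\ge F(z')-F(z)>\delta p$ and concavity, we obtain
\[
1-p=F(0)\le e^{-\delta pz^2}\le e^{-2p}\le(1+2p)^{-1}.
\]
This forces $p\ge1/2$, so $F(z')-F(z)>\delta/2$. Since $\phi\le1/2$, it follows that $\psi(z')-\psi(z)\ge\delta$. Since $\bP(\psi(z))>\delta/2$ and $\bP(x)\le1/(2x)$ for $x>0$, it also follows that $\psi(z)\le1/\delta$. Concavity of $\psi$ now gives
\[
F(z-x/z)\le\Phi(1/\delta-\delta x),\qquad x\ge0.
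\]
Using $\phi(z-x/z)\le\phi(z)e^x$, we have
\[
\Pb(T<G)=\E F(G)\le\bP(z)+\frac{\phi(z)}{z}\int_{-\infty}^\infty\Phi(1/\delta-\delta x)e^xdx=\bP(z)+\frac{\phi(z)}{z}e^{3/(2\delta^2)}.
\]
Finally, $\phi(z)/z\le2\bP(z)$ because $z\ge1$, and $3\le e^{1/(2\delta^2)}$. This proves the lemma.

\medskip
{\it Proof of Theorem 1.} Define
\[
k_0=\Big\lceil\frac1\kappa\log\frac{1024}{\kappa^4}\Big\rceil,\quad K=2^{k_0},\quad\delta=\frac{\kappa}{24K^4},\quad L=e^{2/\delta^2},\quad n_0=\frac{24K^6L}{\kappa},
\]
and $n(\gamma)=n_0/(1-\gamma)$. This has the stated order of magnitude. If $d_0<n_0$, then (\ref{main}) follows from (\ref{free}). So it suffices to prove that $\FDR\le d_0\beta_1$ when $d_0\ge n_0$. That condition is used only in Step 4.

\smallskip
{\it Step 1: ranks above $K$.} Let $r=2^k$ with $k>k_0$. If $r/2<Q_i\le r$ and $P_i\le\beta_{Q_i}$, then $P_i\le\beta_r$ and $N_r\ge r/2$. By (\ref{dom}) and Markov's inequality, this has probability at most $2\beta_rm_r$. Since $\beta_r/r\le(1-\kappa)^k\beta_1$, Lemma \ref{counts}(b) gives
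\begin{equation}\label{high}
\E\left\{\frac{\ind(P_i\le\beta_{Q_i},\ Q_i>K)}{Q_i}\right\}\le\frac{256\beta_1\ell_i}{\kappa^2}\sum_{k>k_0}(1-\kappa)^k\le\frac{\kappa}{4}\beta_1\ell_i.
\end{equation}

{\it Step 2: the saving.} Let $Q_i'=\max\{s\le K:N_s\ge s-1\}$, which equals $Q_i$ when $Q_i\le K$. For $2\le r\le K$, let
\[
D_{ir}=\{\Pb_{i,r}(Q_i'\ge r)-\Pb_{i,r-1}(Q_i'\ge r)\}_+.
\]
By telescoping,
\begin{align*}
\E\left\{\frac{\ind(P_i\le\beta_{Q_i'})}{Q_i'}\right\}
&=\beta_1+\sum_{r=2}^K\left\{\frac{\beta_r}{r}\Pb_{i,r}(Q_i'\ge r)-\frac{\beta_{r-1}}{r-1}\Pb_{i,r-1}(Q_i'\ge r)\right\}\\
&\le\beta_1\Big\{1-\kappa\,\Pb_{i,1}(Q_i'\ge2)+\sum_{r=2}^KD_{ir}\Big\},
\end{align*}
because $\beta_r/r$ is nonincreasing and $\beta_1-\beta_2/2\ge\kappa\beta_1$. Restricting the expectation to $\{Q_i\le K\}$ lowers it by at least $\beta_1\Pb_{i,1}(Q_i'=1,\ Q_i>K)$. Also,
\[
\ell_i=\Pb_{i,1}(Q_i'\ge2)+\Pb_{i,1}(Q_i'=1,\ Q_i>K).
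\]
Adding (\ref{high}), we obtain
\begin{equation}\label{saving}
\Gamma_i\le\beta_1\Big\{1-\frac{3\kappa}{4}\ell_i+\sum_{r=2}^KD_{ir}\Big\}.
\end{equation}

{\it Step 3: the excess.} For $S\subseteq\{1,\ldots,d\}$ and $2\le s\le K$, let
\[
C_{S,s}=\{\boldsymbol x\in\mathbb R^d:|x_j|<t_s\text{ for all }j\in S\},\qquad J_s(\boldsymbol x)=\{j:|x_j|\ge t_s\}.
\]
Call $(S,s)$ \emph{rare} if $\Pb(\boldsymbol Z\in C_{S,s})\le LK\beta_1$. Note that this does not depend on $i$. Let $\chi=1$ if a rare pair exists, and $\chi=0$ otherwise.

We couple $\Pb_{i,r}$ with $\Pb_{i,r-1}$. Take $U\sim U(0,1)$ and a fair random sign $\omega$, independent of each other and of $\boldsymbol\xi$, and put
\[
z=\bP^{-1}(U\beta_r/2),\qquad z'=\bP^{-1}(U\beta_{r-1}/2).
\]
Then $t_K\le z\le z'<z+1/z$, because $z(z'-z)\le\int_z^{z'}h=\log(\beta_r/\beta_{r-1})<1$. Let $\boldsymbol X$ and $\boldsymbol X'$ be the values of $\boldsymbol Z$ obtained from $\boldsymbol\xi$ with $Z_i=\omega z$ and $Z_i=\omega z'$. Their distributions are those of $\boldsymbol Z$ under $\Pb_{i,r}$ and $\Pb_{i,r-1}$. Hence
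\[
D_{ir}\le\sum_{s=r}^K\Pb\{N_s(\boldsymbol X)\ge s-1>N_s(\boldsymbol X')\}.
\]
On the $s$th event, $|J_s(\boldsymbol X')|<K$, and some index $j$ belongs to $J_s(\boldsymbol X)$ but not to $J_s(\boldsymbol X')$. Let $S$ contain each index with probability $1/K$, independently of everything else. It contains $j$ and misses $J_s(\boldsymbol X')$ with conditional probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(3K)$. Therefore
\begin{gather}
D_{ir}\le3K\sum_{s=r}^K\E_S\,q_{irs}(S),\label{thin}\\
q_{irs}(S)=\Pb\{\boldsymbol X\notin C_{S,s},\ \boldsymbol X'\in C_{S,s},\ |J_s(\boldsymbol X')|<K\}.\nonumber
\end{gather}
We now fix $S$ and $r\le s$, and distinguish two cases.

Suppose $(S,s)$ is rare. Since $P_i\le\beta_{r-1}$ implies $i\in J_s(\boldsymbol Z)$,
\begin{equation}\label{rare}
\sum_{i\in I_0}q_{irs}(S)\le\frac{\E\{|J_s(\boldsymbol Z)|\,\ind(\boldsymbol Z\in C_{S,s},\ |J_s(\boldsymbol Z)|<K)\}}{\beta_{r-1}}\le K^2L.
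\end{equation}

Suppose $(S,s)$ is not rare. We have $q_{irs}(S)=0$ if $i\in S$ or if $\rho_j=0$ for all $j\in S$, so exclude these cases. Fix $U$ and $\omega$. For $j\in S$ with $\rho_j\ne0$, the set $\{y:|\mu_j+\xi_j+\omega\rho_jy|<t_s\}$ is an open interval whose left endpoint is an affine function of $\xi_j$. Let $T$ be the largest of these left endpoints. It has three properties.
\begin{itemize}
\item If $\boldsymbol X\notin C_{S,s}$ and $\boldsymbol X'\in C_{S,s}$, then $z\le T<z'$.
\item If $T\ge0$, then $|\mu_j+\xi_j|\ge t_s$ for some $j$, so $M_s\ge1$ whatever $Z_i$ is. By Lemma \ref{counts}(a), $\Pb(T\ge0)\le2K\ell_i$.
\item If $\boldsymbol Z\in C_{S,s}$, then $T<\omega Z_i$. So, under the unconditional distribution of $\boldsymbol Z$, we have $\Pb(T<\omega Z_i)>LK\beta_1\ge L\beta_K\ge L\bP(z)$.
\end{itemize}
By the third property and Lemma \ref{entry} with $G=\omega Z_i$, we have $\Pb(z\le T<z+1/z)\le\delta\,\Pb(T\ge0)$. Using the other two and averaging over $U$ and $\omega$, we get
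\begin{equation}\label{notrare}
q_{irs}(S)\le2K\delta\ell_i.
\end{equation}

There are at most $K^2$ pairs $(r,s)$. So (\ref{thin})--(\ref{notrare}) give
\[
\sum_{i\in I_0}\sum_{r=2}^KD_{ir}\le6K^4\delta\sum_{i\in I_0}\ell_i+3K^5L\chi.
\]
As $6K^4\delta=\kappa/4$, Lemma 1 and (\ref{saving}) yield
\begin{equation}\label{total}
\FDR\le\beta_1\Big\{d_0-\frac\kappa2\sum_{i\in I_0}\ell_i+3K^5L\chi\Big\}.
\end{equation}

{\it Step 4: a rare pair forces a large saving.} If $\chi=0$, we are done. Otherwise let $(S,s)$ be rare, and let $d_0\ge n_0$, so that $\beta_1\le1/n_0$. For any $i\in I_0$, if $N_K=0$ and $|Z_i|<t_K$, then $\boldsymbol Z\in C_{S,s}$. Hence
\[
\Pb(N_K=0)\le LK\beta_1+\beta_K\le(L+1)K\beta_1\le1/2.
\]
On the other hand, $\Pb(N_K\ge1)\le2K\ell_i$ by (\ref{dom}) and Lemma \ref{counts}(a). Thus $\ell_i\ge1/(4K)$ for every $i\in I_0$, and
\[
\frac\kappa2\sum_{i\in I_0}\ell_i\ge\frac{\kappa n_0}{8K}=3K^5L.
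\]
By (\ref{total}), $\FDR\le d_0\beta_1$, as required.

\subsection{Weights that work in every dimension}

\begin{theorem}
Under Assumption 1 with $\gamma=1/10$, $\FDR\le\alpha d_0/d$ for all $d$, $\alpha$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$. In particular, this holds for the weighted BH method with common weight $w\le1/100$, and with $w\le1/16$ if $\alpha\le0.3$.
\end{theorem}

{\it Proof.} The event $\{P_i\le\beta_1\}$ contributes at most $\beta_1(1-\ell_i/2)$ to $\Gamma_i$. If $\beta_1<P_i\le\beta_{Q_i}$, then $Q_i\ge2$, so $N_s\ge1$ and $P_i\le\beta_s$ for every $s\ge Q_i$. Expand $1/Q_i$ as in Remark 1. By (\ref{dom}) and Lemma \ref{counts}(a), the rest of $\Gamma_i$ is at most
\begin{align*}
\sum_{s\ge2}\frac{(\beta_s-\beta_1)\,4(s/2)^\gamma\ell_i}{s(s+1)}
&\le4\beta_1\ell_i\int_2^\infty\frac{(x^\gamma-1)(x/2)^\gamma}{x^2}\,dx\\
&=2\beta_1\ell_i\left(\frac{2^\gamma}{1-2\gamma}-\frac1{1-\gamma}\right).
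\end{align*}
For $\gamma=1/10$ this is at most $0.46\beta_1\ell_i$. So $\Gamma_i\le\beta_1$, and Lemmas 1 and 2 finish the proof.

\subsection{Large weights need many hypotheses}

\begin{theorem}
Consider the weighted BH method with common weight $w\le1$. In each of the following cases, for all sufficiently small $\alpha$, the stated inequality holds for some positive definite $\boldsymbol\Sigma$ and some $\boldsymbol\mu$ with exactly one nonzero entry.

(a) If $d\ge3000$ and $w\ge1-1/(100\sqrt{\log d})$, then $\FDR>\alpha$.

(b) If $d=2$ and $w>\log_2(3/2)=0.584\ldots$, then $\FDR>\alpha d_0/d$.
\end{theorem}

By (a), any number that can replace $n(\sqrt w)$ in (\ref{main}) for this method must exceed $\lfloor\exp\{10^{-4}(1-w)^{-2}\}\rfloor$ when $w$ is close to $1$, and there is no such number when $w=1$. Like those of Dobriban (2026) and Lei (2026), our example has one common factor. Its correlations are scaled as in H\"usler and Reiss (1989).

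\medskip
{\it Proof.} Fix $A>0$ and let $\alpha\downarrow0$, so that $t=t_1\to\infty$. By Lemma 2 and $h(x)\sim x$, we have $t(t_r-t)\to-w\log r$ for $r\le d$. Put $\sigma=A/t$ and $\varrho=\sqrt{1-\sigma^2}$. With $G,\epsilon_1,\ldots,\epsilon_{d-1}$ independent standard normals, let
\[
Z_j=\varrho G+\sigma\epsilon_j\quad(j<d),\qquad Z_d=t+t_2-\frac{A^2}{2t}-G.
\]
The correlation matrix is positive definite, and $\FDR=(d-1)\Gamma_1$. Let $Q^*=1+\ind(|Z_d|\ge t_2)$. We have $Q_1=Q^*$ unless $|Z_j|\ge t_d$ for some $1<j<d$. So
\begin{equation}\label{lower}
\Gamma_1\ge\E\left\{\frac{\ind(P_1\le\beta_{Q^*})}{Q^*}\right\}-\sum_{1<j<d}\Pb(P_1\le\beta_2,\ |Z_j|\ge t_d).
\end{equation}

Write $|Z_1|=t+x/t$. The density of $x$, divided by $\beta_1$, tends to $e^{-x}$ and is at most $2e^{-x}$ for $t\ge1$, which justifies the limits below. Write also $G=\varrho Z_1+\sigma\eta$, where $\eta\sim N(0,1)$ is independent of $Z_1,\epsilon_2,\ldots,\epsilon_{d-1}$. For fixed $x$ and $Z_1>0$,
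\[
t(|Z_d|-t_2)\to-x-A\eta,\qquad t(|Z_j|-t)\to x-A^2+A(\eta+\epsilon_j)\quad(1<j<d).
\]
For $Z_1<0$, we have $Z_d/t\to3$, while the second limit is unchanged in distribution. Let $b=w\log2$. The first term of (\ref{lower}), divided by $\beta_1$, therefore tends to
\[
\Lambda(A)=\frac12\int_0^\infty e^{-x}\Phi(x/A)\,dx+\frac14\int_{-b}^\infty e^{-x}\Phi(-x/A)\,dx+\frac{2^w}{4}.
\]
As $A\downarrow0$, $\Lambda(A)\to1/4+2^w/2$, which exceeds $1$ if $2^w>3/2$. The sum in (\ref{lower}) is empty when $d=2$, so (b) follows.

For (a), take $A^2=10\log d$. The first integral equals $1/2+e^{A^2/2}\bP(A)$, and $\Phi(-x/A)\ge1/2$ for $x\le0$. Since $\bP(A)\ge\phi(A)/(2A)$,
\[
\Lambda(A)\ge\frac14+\frac38\,2^w+\frac14e^{A^2/2}\bP(A)\ge w+\frac1{21A}.
\]
By Markov's inequality applied to $e^{A(\eta+\epsilon_j)/2}$, each summand in (\ref{lower}), divided by $\beta_1$, has limit at most
\[
\int_{-b}^\infty e^{-x}\exp\Big(\frac{x-A^2+\log d}{2}+\frac{A^2}{4}\Big)dx\le3\sqrt d\,e^{-A^2/4}=\frac{3}{d^2}.
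\]
Consequently,
\[
\liminf_{\alpha\downarrow0}\frac{\FDR}{\alpha}\ge\Big(1-\frac1d\Big)\Big(w+\frac1{21A}-\frac3d\Big)\ge w+\frac{1}{67\sqrt{\log d}}-\frac5d.
\]
This exceeds $1$ under the conditions of (a).

\section{Further discussion}

\subsection{Equi-correlated normals}

With common correlation $\rho>0$, the weights $1-R_i^2$ are all equal and tend to $1-\rho$ as $d\to\infty$. By Theorem 1, for large $d$ they can be replaced by any fixed $w\in(1-\rho,1)$.

Raising a common weight never removes a rejection. Indeed, for $v<w$ we have $g_v=g_w\circ g_{v/w}$, and $g_{v/w}(ru)\le rg_{v/w}(u)$ by the proof of Lemma 2. So each $\beta_r$ is nondecreasing in the weight.

\subsection{Singular or unknown correlations}

For all pairwise comparisons of three or more normal means with known variances, every $R_i$ equals $1$, and the weights $1-R_i^2$ cannot be used. In variable selection with known noise variance, they are the reciprocals of the variance inflation factors and may be arbitrarily small. Theorems 1 and 2 apply unchanged to both problems. They also apply when only the variances of the statistics are known, with no auxiliary sample for estimating the correlations.

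\subsection{The global null}

When $\boldsymbol\mu=\boldsymbol0$, we obtain the Simes-type inequality
\[
\Pb\{P_{(r)}\le\alpha r^\gamma/d\text{ for some }r\}\le\alpha\qquad\text{for all }\boldsymbol\Sigma,
\]
whenever $\alpha/d\le1/(2Kn_0)$, a cutoff that depends only on $\gamma$. For $d\ge n_0$ this was shown in the proof of Theorem 1. For $d<n_0$, we have
\[
\Pb(\boldsymbol Z\in C_{S,s})\ge1-K\alpha>1/2\ge LK\beta_1,
\]
so $\chi=0$ in (\ref{total}). In contrast with the inequality of Zhang (2026), which has $\gamma=1$, the range of levels here grows with $d$ and eventually becomes all of $(0,1)$.

\section{Concluding remarks}

With enough hypotheses, the weighted BH method owes its validity for two-sided $z$-tests to the fact that its common weight is below one. Agreement with the multiple correlations is not needed.

The results have three limitations. First, Theorem 1 is not a practical prescription, since our $n(\gamma)$ is far larger than any real number of hypotheses. It is doubly exponential in a power of $1/(1-\gamma)$, whereas the lower bound in Theorem 3 is singly exponential, and we do not know the true order. Second, the largest weight that gives $\FDR\le\alpha d_0/d$ in every dimension for $\alpha\le0.3$ is only located between $1/16$ and $\log_2(3/2)$. Third, the variances are assumed known. We have not proved a counterpart of Theorem 1 for $t$-tests.

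\end{document}
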